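# Identifying Causal Mechanism Shifts from Pooled Data Alone Under Additive Models with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for locating causal mechanism shifts usually need to know which environment produced each sample. Disease subtypes and machine faults, however, are often unrecorded. A hidden environment confounds all variables at once and may change every structural function and every noise law. In this paper, we prove that the pooled distribution still determines the causal structure. We consider an unknown finite number of additive noise models (ANMs) with an unknown common causal order and nonlinear entire functions. The noise densities are completely arbitrary: no smoothness, positivity, tail or genericity condition is imposed. The pooled distribution determines the graphs and structural functions that occur, together with their weights. If no two environments share all their functions, it also determines every noise law and every shifted variable. In general, we characterize exactly which sets of shifted variables are compatible with the data. The key step shows that finite sums of ANM densities in opposite directions never coincide. An explicit example shows that this fails for real-analytic functions.

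## 1 Introduction

When a system is observed under several conditions, the question of interest is often which of its mechanisms changed. For nonlinear ANMs, iSCAN [Chen *et al.*, 2023] and CMSI [Xia *et al.*, 2025] answer this question through the score function of the pooled distribution. CMSI does so without a parametric noise model. Both methods use environment labels to find a common leaf before they examine the pooled distribution. Both also exclude latent confounders, an extension that [Xia *et al.*, 2025] leave open.

This raises a basic question: how much does the pooled distribution reveal by itself? Without labels, the environment is a latent confounder that may rewrite the whole model, and residuals are no longer independent in the causal direction. Moreover, mixtures of product densities approximate every density. A competing explanation, with its own causal order, number of environments and noise laws, therefore has a great deal of freedom.

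We show that this freedom never yields an exact alternative when the structural functions are nonlinear and entire. Our main contributions are as follows:

- We prove that a finite signed sum of bivariate ANM densities in one direction cannot equal such a sum in the other direction unless both vanish. The noise densities need only be integrable.
- We derive a label-free criterion for common leaves. We use it to identify the graphs, functions and weights in any dimension and for any finite number of environments.
- We determine all sets of shifted variables that a pooled distribution allows, and give examples that delimit the assumptions.

Section 2 reviews related work and Section 3 introduces the setting. Section 4 presents the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Work

**Mechanism Shifts Identification.** DCI [Wang *et al.*, 2018] compares linear Gaussian models directly. iSCAN and CMSI treat nonlinear ANMs, the latter through the leaf criterion of [Montagna *et al.*, 2023]. All three use labels. Identifiability of a single ANM is classically obtained from a differential equation for smooth log-densities [Hoyer *et al.*, 2008; Peters *et al.*, 2014]. That argument does not apply to a sum of densities.

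**Mixtures of Causal Models.** The closest work is [Hu *et al.*, 2018], which studies the direction of a bivariate mixture of ANMs. It derives necessary differential equations for reversibility by treating each backward component as a mixture of forward components. Example 1 below shows that components need not align in this way. [Saeed *et al.*, 2020] use conditional independences of the mixture, and [Mameche *et al.*, 2025] give a consistent score for models with latent switching variables. Components are identified by [Kumar *et al.*, 2024] for linear Gaussian models, and by [Hulsman *et al.*, 2026] for exponential-family noise under a finite polynomial reparametrization condition. We restrict neither the true noise densities nor those of a competing model.

**Mixtures of Regressions.** When the response is designated in advance, non-parallel regression functions can identify unknown error laws [Kitamura and Laage, 2018; Ma *et al.*, 2018]. Lemma 1 is a version of this principle. Our main difficulty is that the response is unknown.

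**Functional Equations.** Our regularity argument adapts techniques of [Járai, 2005], Marchaud's inequality for second differences, and Abel's elimination method from web geometry [Pereira and Pirio, 2015]. We also use the classical continuation of a function by its addition theorem.

## 3 Preliminaries and Background

Let $V=\{1,\dots,d\}$. Equalities between densities hold almost everywhere.

**Definition 1 (ANM).** *An ANM on a DAG $G$ consists of equations $X_i=f_i(X_{\mathbf{PA}_i})+N_i$, $i\in V$, with independent noises having Lebesgue densities $p_i$.*

We regard each $f_i$ as a function on $\mathbb R^d$ and absorb constants into the noise, so that $f_i(0)=0$. We write $f=(f_1,\dots,f_d)$.

**Definition 2 (Pooled Model).** *A pooled model consists of finitely many ANMs $(G^h,f^h,p^h)$, $h\in[H]$, called environments, and weights $w_h>0$ summing to one. The union of the graphs $G^h$ is acyclic. The pooled density is*

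$$q(x)=\sum_{h=1}^H w_h\prod_{i=1}^d p_i^h\big(x_i-f_i^h(x)\big).\tag{1}$$

The union is acyclic, in particular, when interventions only remove edges from one underlying DAG, as in [Xia *et al.*, 2025].

**Definition 3 (Shifted Variable).** *Variable $i$ is shifted if $(f_i^h,p_i^h)$ is not the same for all $h$.*

**Definition 4 (Regime).** *A regime is a tuple $f$ that occurs in some environment. For any tuple $f$, let $q_f$ be the sum of the terms of (1) with $f^h=f$.*

The following lemma separates mixture components once the response is known. It applies to integrable functions and to their derivatives.

**Lemma 1.** *Let $f_0,\dots,f_A$ be entire on $\mathbb C^k$ and real on $\mathbb R^k$, with nonconstant pairwise differences. For each $\alpha$, let $(\varphi_{\alpha j})_j$ be finitely many linearly independent tempered distributions on $\mathbb R$ with continuous Fourier transforms. Then the translates $\varphi_{\alpha j}(\cdot-f_\alpha(x))$ are jointly linearly independent for all real $x$ outside the zero set of a nonzero entire function.*

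**Problem definition.** Given only $q$, determine the regimes, their graphs and the shifted variables. The labels, the number $H$, the causal order and the noise densities are all unknown.

## 4 Method

### 4.1 Main Results

Call a function *admissible* if it is entire, real on real arguments, and satisfies $\partial_j^2f\not\equiv0$ for every variable $x_j$ on which it depends. Every pooled model below satisfies the following assumption.

**Assumption 1.** *Each $f_i^h$ is admissible, and $\mathbf{PA}_i^h$ is the set of variables on which it depends.*

Say that a function on $\mathbb R^k$ has *finite rank* if it is a finite sum of products $u_1(x_1)\cdots u_k(x_k)$ of real integrable functions. Our central result concerns two variables.

**Theorem 1.** *Let $f_1,\dots,f_A$ and $g_1,\dots,g_B$ be two lists, each consisting of distinct nonzero admissible functions of one variable that vanish at $0$. Let $Q_0,Q_\alpha,\tilde Q_\beta$ have finite rank. If*

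$$Q_0(x,y)+\sum_{\alpha=1}^A Q_\alpha\big(x,y-f_\alpha(x)\big)=\sum_{\beta=1}^B\tilde Q_\beta\big(y,x-g_\beta(y)\big)\tag{2}$$

*almost everywhere, then $Q_0$ and all $Q_\alpha,\tilde Q_\beta$ vanish almost everywhere.*

The proof shows that (2) forces the noise factors to be entire. Nonlinearity then forces their order of growth to be less than two, while integrability forces it to be at least two.

Theorem 1 gives a leaf criterion that involves only $q$.

**Theorem 2.** *A node $l$ is a leaf in every $G^h$ if and only if*

$$q(x)=\sum_{k=1}^K a_k(x_{-l})\,r_k\big(x_l-g_k(x_{-l})\big)\tag{3}$$

*for some finite $K$, nonnegative integrable functions $a_k$, densities $r_k$ and admissible functions $g_k$.*

Removing leaves one at a time leads to identifiability.

**Theorem 3.** *Two pooled models with the same density $q$ have the same $q_f$ for every tuple $f$. They need not be assumed to share a causal order or a number of environments.*

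Thus $q$ determines the regimes, their DAGs, their weights $\int q_f$, and the posterior probability $q_f(x)/q(x)$ that a sample belongs to regime $f$.

Let $\Gamma$ be the random regime of a sample and $R=X-\Gamma(X)$ its residual vector. By Theorem 3, $q$ determines the law of $(\Gamma,R)$. Call $i$ *stable* if $f_i$ is the same in all regimes and $R_i$ is independent of $(\Gamma,R_{-i})$. Let $I^*(q)$ be the set of variables that are not stable.

**Theorem 4.** *Let $q$ be the density of a pooled model with $H$ environments.*

1. *A set $I\subseteq V$ is the set of shifted variables of some pooled model with density $q$ if and only if $I\supseteq I^*(q)$.*
2. *If $f^1,\dots,f^H$ are distinct, the true set of shifted variables is $I^*(q)$. Every pooled model with density $q$ and at most $H$ environments then equals the true model up to relabeling.*

In part 2, one functional difference for each pair of environments suffices to reveal all shifts, including those that affect only the noise. Alg. 1 summarizes the identification.

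> **Algorithm 1** Shift identification from the pooled density
>
> **Input:** Pooled density $q$. **Output:** Regimes and $I^*(q)$.
>
> 1. Set $U\leftarrow V$ and start with an empty order.
> 2. While $U\ne\emptyset$, find $l\in U$ for which the marginal on $U$ has the form (3). Prepend $l$ to the order and remove it from $U$.
> 3. Represent $q$ by any pooled model in this order, and group its environments into regimes.
> 4. Return the regimes and the variables that are not stable.

### 4.2 Scope of the Results

**Functions and Noise.** Entire functions include polynomials, finite Gaussian-kernel expansions, and networks with sine, erf or GELU activations. They also include the sums of $\sin(x^2)$ and $4\cos(2x^2-3x)$ simulated by [Xia *et al.*, 2025]. All six noise families used there are covered, including the exponential, uniform and Gamma laws, whose densities vanish on intervals.

**Latent Confounders.** The environment may be any finite-state latent confounder acting on all equations and noise laws. If labeled datasets each contain such a confounder, Theorem 3 applies to each dataset. It then distinguishes a change in the regime weights from a change in the structural functions.

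**Limitations.** Alg. 1 is a population-level procedure, and we make no finite-sample or running-time claim. For $d=2$, Theorem 1 identifies the $q_f$ even if the environments disagree on the causal direction. For $d\ge3$, our proof needs the union of the graphs within each model to be acyclic.

## 5 Examples

**Example 1 (Real-analytic functions do not suffice).** Let

$$q(x,y)\propto\frac{e^{y/4}\cosh x}{\cosh^2x+e^y}.$$

With $n=y-2\log\cosh x$, the right side equals $(\cosh x)^{-1/2}\,e^{n/4}/(1+e^n)$. Hence $q$ is a single nonlinear ANM $X\to Y$, with no shift.

Now put $g(y)=\operatorname{arsinh}(e^{y/2})$. Since $\cosh(x-g)\cosh(x+g)=\cosh^2x+\sinh^2g$, the same expression equals

$$\frac{e^{y/4}}{2\sqrt{1+e^y}}\Big[\operatorname{sech}\big(x-g(y)\big)+\operatorname{sech}\big(x+g(y)\big)\Big].$$

This is an equal mixture of two nonlinear ANMs $Y\to X$, with a shift at $X$. All functions are real-analytic, and all densities are positive and real-analytic.

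**Example 2 (Finiteness is needed).** A continuous density is the increasing limit of its lower dyadic step functions. It is therefore a countable mixture of uniform laws on cubes, each of which is an ANM with an empty graph.

**Example 3 (Nonlinearity and densities cannot simply be dropped).** Linear Gaussian ANMs are reversible. An ANM with finitely supported noises is a finite mixture of point masses, each with an empty graph.

## 6 Conclusion

For nonlinear entire mechanisms with arbitrary noise densities, the pooled distribution determines the regimes, their causal graphs, and a unique smallest set of shifted variables. Finite-sample guarantees, singular noise laws, and conflicting causal orders on three or more variables remain open.

## Appendix

In Appendices A and B, "independent" means linearly independent, and discrete sets are closed.

## A Proof of Lemma 1

Put $v(t,x)=(\hat\varphi_{\alpha j}(t)e^{itf_\alpha(x)})_{\alpha j}\in\mathbb C^M$. It suffices to find $t_1,\dots,t_M$ with $\det[v(t_i,x)]\not\equiv0$. By restricting to a real line on which all differences remain nonconstant, we may assume $k=1$.

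Suppose all these determinants vanish. Then the vectors $v(t,\cdot)$ span a proper subspace over the field of meromorphic functions. So there are entire $m_{\alpha j}$, not all zero, with

$$\sum_{\alpha,j}m_{\alpha j}(x)\,\hat\varphi_{\alpha j}(t)\,e^{itf_\alpha(x)}=0.$$

Let $(\tilde m_{\alpha l})_l$ be a basis of the span of $(m_{\alpha j})_j$. Relabel so that $f_0'<\dots<f_A'$ on some interval. Choose points $x_{\alpha l}$ there, increasing with $\alpha$, such that each block $[\tilde m_{\alpha l}(x_{\alpha l'})]$ is invertible.

The determinant of $[\tilde m_{\alpha l}(x_{\alpha'l'})e^{\tau f_\alpha(x_{\alpha'l'})}]$ is a sum of exponentials in $\tau$. If a permutation assigns classes to two points in the wrong order, swapping them strictly increases its exponent. The largest exponent therefore comes only from block-diagonal permutations, and its coefficient is the product of the block determinants.

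Hence the functions $\tilde m_{\alpha l}e^{itf_\alpha}$ are independent for $t$ outside a discrete set. By continuity, $\sum_jm_{\alpha j}(x)\hat\varphi_{\alpha j}(t)=0$ for all $\alpha,x,t$. This gives $m_{\alpha j}=0$, a contradiction. ∎

## B Proof of Theorem 1

### B.1 Setup

Suppose the theorem fails. Discard the $Q_\alpha$ and $\tilde Q_\beta$ that vanish. Put $f_0=0$ and write (2) as

$$\sum_{\alpha\ge0}\sum_j a_{\alpha j}(x)\,p_{\alpha j}(y-f_\alpha(x))=\sum_{\beta\ge1}\sum_j b_{\beta j}(y)\,r_{\beta j}(x-g_\beta(y)),\tag{4}$$

where both families of factors are independent within each class $\alpha$ or $\beta$. Moving class $0$ to the other side shows that the roles of $x$ and $y$ are symmetric. Every statement below is also used in its symmetric form. Lemma 1 shows that $A,B\ge1$.

Call $p_{\alpha j}$ ($\alpha\ge1$) and $r_{\beta j}$ *profiles*, and call their arguments *residuals*. Call the remaining functions, each of $x$ alone or $y$ alone, *weights*. Cramer's rule gives two formulas, valid for almost all $(t,s)$ at which their denominators are nonzero.

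**(P)** Fix $\alpha\ge1$ and evaluate (4) at points $(x_i,t+f_\alpha(x_i))$, with $s=(x_i)_i$. This expresses $p_{\alpha j}(t)$ as a polynomial in weights and in profiles of other classes, divided by $\det[a_{\alpha j}(x_i)]$. The arguments are
$$x_i,\qquad t+f_\alpha(x_i)-f_{\alpha'}(x_i)\ \ (\alpha'\ne\alpha),\qquad x_i-g_\beta(t+f_\alpha(x_i)).$$

**(W)** Evaluate (4) at points $(t,y_i)$, with $s=(y_i)_i$. This expresses every $a_{\alpha j}(t)$ as a polynomial in weights at $y_i$ and in profiles at $y_i-f_\alpha(t)$ and $t-g_\beta(y_i)$, divided by $\det[p_{\alpha j}(y_i-f_\alpha(t))]$.

The denominator in (P) is nonzero on a set of $s$ of positive measure. By Lemma 1, the same holds in (W) for $t$ outside a discrete set.

For each fixed $t\in\mathbb C$, every argument is a nonconstant function of $s$. Indeed, if $x-g_\beta(t+f_\alpha(x))$ were constant, then $f_\alpha$ would be injective on $\mathbb C$, hence affine.

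### B.2 Local Regularity

A *local identity* is an identity of the form (4) on an open rectangle, with no independence assumed. Its *sections* are the functions $Q_\alpha(x,\cdot)$, $\alpha\ge1$, and $\tilde Q_\beta(y,\cdot)$. We always shrink the rectangle so that the gradients of $x$, $y$ and the residuals are pairwise non-parallel.

**Lemma 2.** *If the functions in a local identity are smooth, its sections are real-analytic on a smaller rectangle.*

*Proof.* Let $\mathcal R$ be the ring of finite sums of smooth products $u(x)v(y)$. Let $\mathcal K$ consist of their quotients with nowhere vanishing denominators. By shrinking, we may take any given function to be identically zero or nowhere zero.

Fix $\alpha\ge1$, drop it from the notation, and put $\nu=y-f(x)$. After shrinking and merging terms, the Wronskian of $a_1,\dots,a_J$ is nowhere zero.

Every term of another class has the form $m\,u(\nu')$ with $m\in\mathcal K$. There is a vector field $\delta'$ over $\mathcal R$ with $\delta'\nu'=0$ and $\delta'\nu\neq0$. The operator $\delta'-(\delta'm)/m$ removes this term and creates no additional term of its class. Eliminating the other classes one at a time leaves, for some $\kappa$,

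$$\sum_ja_j(x)\,p_j^{(\kappa)}(\nu)\in\operatorname{span}_{\mathcal K}\{p_j^{(l)}(\nu):j\le J,\ l<\kappa\}.$$

Apply powers of $\partial_x+f'\partial_y$, which preserve this span, and invert the Wronskian. Each $p_j^{(\kappa)}(\nu)$ then lies in the span, and so do all higher derivatives. Taking minors, each $p=p_j$ satisfies

$$\sum_{l=0}^Lm_l(x,y)\,p^{(l)}(y-f(x))=0,\qquad m_l\in\mathcal R,\tag{5}$$

with some $m_l$ nowhere zero.

Fix $y_0$. The Taylor series of the $m_l(x,\cdot)$ at $y_0$ lie in one finite-dimensional space, with basis $(\beta_i)$. By (5), the series $\beta_i\pi^{(l)}$, $l\le L$, are dependent whenever $\pi$ is the Taylor series of $p$ at $y_0-f(x)$.

They are independent for $\pi=\sum_{l=0}^Le^{\lambda_ly}$ if these exponentials are algebraically independent over $\mathbb R((\beta_i)_i)$. Such $\lambda_l$ exist because this field has finite transcendence degree. Some minor is therefore a nonzero polynomial in $p,p',\dots$ that vanishes on an interval.

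Among nonzero polynomials that vanish in this way on a subinterval, take one of least order, and then of least degree in the highest derivative. Its partial derivative in that variable is nonzero somewhere. There the implicit function theorem gives an analytic ODE for $p$, so $p$ is analytic. Repeat this for each profile. ∎

**Lemma 3.** *The conclusion of Lemma 2 holds if the functions are only continuous.*

*Proof. Step 1: a minimal identity.* Consider continuous local identities on subrectangles whose sections differ from the given ones by analytic functions. It suffices to treat one with the fewest terms. Put $P_{\alpha j}=p_{\alpha j}(y-f_\alpha(x))$ for $\alpha\ge0$. We claim:

(a) Within each class, the $a_{\alpha j}$ are independent on every interval.

(b) Every subrectangle $I\times J$ has an $x\in I$ for which all $P_{\alpha j}(x,\cdot)$ are independent on $J$.

If (a) failed, we could merge terms. Suppose (b) fails. The relations at $x$ form the common kernel of the vectors $(\int P_{\alpha j}\psi\,dy)_{\alpha j}$, $\psi\in C_c^\infty(J)$, which are smooth in $x$. On an interval of maximal rank we obtain a relation $\sum m_{\alpha j}(x)P_{\alpha j}=0$ with smooth coefficients, one of them equal to $1$.

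The wave front set of each class sum in this relation is conormal to the level curves of $y-f_\alpha(x)$ [Hörmander, 1983, §8.2]. These directions are distinct, so each class sum is smooth. After shrinking and inverting Wronskians, it can be written with smooth factors. Lemma 2 makes its sections analytic on a smaller rectangle. Subtracting a function of $x$ times this relation removes a term, contradicting minimality.

*Step 2: a closed system of formulas.* Fix a point $z_0$ of the rectangle. Normalize each residual affinely to a function $\lambda_\gamma$ with $\lambda_\gamma(z_0)=0$ and $|\nabla\lambda_\gamma(z_0)|=1$. For small $\varepsilon$, let $K_\gamma$ be the interval of residual values with $|\lambda_\gamma|\le\varepsilon$. Let $O$ be the part of the rectangle where all $|\lambda_\gamma|<\varepsilon$.

Moving from $z_0$ along $\pm\nabla\lambda_\gamma(z_0)$ shows that each level curve with value in $K_\gamma$ contains an arc on which $|\lambda_{\gamma'}|<\varepsilon$ for all $\gamma'\neq\gamma$. The vertical and horizontal lines through points of this arc meet $O$.

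Let $\mathcal X$ be the set of $x$ for which the $P_{\alpha j}(x,\cdot)$ are independent on $\{y:(x,y)\in O\}$. Define $\mathcal Y$ symmetrically. These sets are open, and by (b) they are dense in the projections of $O$.

Let $\omega(h)$ be $h$ plus the largest modulus of continuity of a profile on its interval $K_\gamma$. Formula (W), with points in $O$, shows that the weights locally have modulus $O(\omega)$ on $\mathcal X$ and $\mathcal Y$. By (a), for each $t_0\in K_\gamma$ we can apply (P) with points on the arc and in $\mathcal X\times\mathcal Y$. Near $(t_0,s_0)$ this gives

$$p(t)=\Phi\big(u_1(\nu_1(t,s)),\dots,u_N(\nu_N(t,s))\big),\tag{6}$$

where $\Phi$ is smooth, $\nabla_s\nu_i\neq0$, and each $u_i$ has modulus $O(\omega)$.

*Step 3: smoothness.* Write $D_hp(t)=p(t+h)-2p(t)+p(t-h)$. Let $\chi$ be a smooth bump of integral one near $s_0$. Taylor's formula in (6) gives

$$D_hp(t)=\sum_iD_hG_i(t)+O(\omega(h)^2),\qquad G_i(t')=\int A_i(s)\,u_i(\nu_i(t',s))\,ds.$$

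Here $A_i$ is $\chi$ times $\partial_i\Phi$ evaluated at $(t,s)$, so it has modulus $O(\omega)$.

Drop the index $i$, and let $A^\circ,u^\circ$ be mollifications at scale $h$. The remainders are $O(\omega(h))$, and the $k$-th derivatives of $A^\circ,u^\circ$ are $O(\omega(h)/h^k)$ for $k=1,2$. We have $\partial_{t'}\nu=v\cdot\nabla_s\nu$ for a smooth field $v$. Integration by parts therefore transfers $t'$-derivatives from $u$ to $A$.

The piece $(A-A^\circ)(u-u^\circ)$ of $G$ is $O(\omega^2)$. The other three pieces have second derivatives $O(\omega^2/h^2)$. To see this, put both derivatives on $u^\circ$ in $(A-A^\circ)u^\circ$, both on $A^\circ$ in $A^\circ(u-u^\circ)$, and one on each factor in $A^\circ u^\circ$. By compactness, $|D_hp|\le C\omega(h)^2$ on $K_\gamma$.

For small $h$, if $t,t+h\in K_\gamma$, then $t-h$ or $t+2h$ also lies in $K_\gamma$. Hence

$$\omega(h)\le\tfrac12\,\omega(2h)+C\omega(h)^2 .$$

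Since $\omega(h)\to0$, the numbers $\omega(2^{-k})$ decay geometrically. The product of the factors $(1-C\omega(2^{-k}))^{-1}$ over large $k$ then converges, so $\omega(h)=O(h)$. Thus $D_hp=O(h^2)$, and the profiles are $C^1$ inside $K_\gamma$.

Suppose they are $C^k$ there, with $k\ge1$. By (W), the weights are $C^k$ on $\mathcal X$ and $\mathcal Y$. Differentiating (6) gives $p'(t)=\sum_iC_i(t,s)u_i'(\nu_i(t,s))$ with $C_i\in C^k$. Integrate against $\chi$, using $\nu_i$ as an integration variable in term $i$. This shows $p'\in C^k$.

All functions are therefore smooth on a rectangle in $O\cap(\mathcal X\times\mathcal Y)$, and Lemma 2 applies. ∎

### B.3 Continuation to the Complex Plane

We return to the global identity (4).

**Lemma 4.** *After changes on null sets, the profiles are entire, and the weights are meromorphic on $\mathbb C$ without real poles.*

*Proof. Step 1: continuity.* Consider (P) or (W) for a function $u$ at $t_0$, excluding the exceptional discrete set in (W). Nonconstant analytic maps pull null sets back to null sets. By Lusin's theorem, we can thus choose $s_0$ with three properties:

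- the denominator is nonzero;
- every argument has nonzero $s$-gradient;
- every argument is a density point of a compact set on which its function is continuous.

Extend these restrictions continuously. The formula then defines a continuous function $\Psi(t,s)$ near $(t_0,s_0)$. For small $\varepsilon$ and almost every $t$ with $|t-t_0|<\varepsilon$, we have $u(t)=\Psi(t,s)$ on more than half of the ball $|s-s_0|<\varepsilon$. Any two such $t$ share an $s$, so $u$ is uniformly continuous on a set of full measure near $t_0$.

We may therefore take the profiles continuous on $\mathbb R$, and the weights continuous off a discrete set.

*Step 2: real analyticity.* Fix a class $\alpha\ge1$ and an interval of residual values. Choose continuity points $x_i$ with $\det[a_{\alpha j}(x_i)]\neq0$. Successive applications of Lemma 3 give nearby points $x_i'$ and a subinterval on which all $Q_\alpha(x_i',\cdot)$ are analytic. So the profiles are analytic on dense open sets, and by (W) so are the weights.

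For any $t_0$, choose $s$ in (P) so that all arguments lie in these sets. This shows that the profiles are analytic on $\mathbb R$. By (W), each weight is a quotient of real-analytic functions. Being integrable, it has no real pole.

*Step 3: an ODE with meromorphic coefficients.* The Wronskians are now nonzero analytic functions. So (5) holds locally for each original profile $p$, with analytic coefficients.

Use local coordinates $\sigma=-f(x)$ and $\tau=y$. Take the monic linear ODE of least order satisfied by $p(\sigma+\tau)$ over the fraction field of finite sums of analytic products $u(\sigma)v(\tau)$. By minimality, $\partial_\sigma-\partial_\tau$ annihilates its coefficients. After moving the origin to a regular point, each coefficient is therefore a holomorphic germ $c(\sigma+\tau)$ with

$$c(\sigma+\tau)\sum_iu_i(\sigma)v_i(\tau)=\sum_j\tilde u_j(\sigma)\tilde v_j(\tau),$$

where the $u_i$ are independent and $v\neq0$.

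Expansion in $\sigma$ gives homogeneous linear equations for $(v,\tilde v)$ over the field $E=\mathbb C(c,c',\dots)$. They have a solution with $v\neq0$ over an extension of $E$, hence also over $E$. Use that solution, regroup so that the $v_i$ are independent, and repeat with the Laurent expansion in $\tau$. Now all factors lie in $E$, and the sum on the left is still nonzero.

If $c$ is meromorphic on $|z|<R$, this formula extends $c(\sigma+\tau)$ to $|\sigma|,|\tau|<R$. The extension depends only on $\sigma+\tau$, so $c$ is meromorphic on $|z|<2R$. Thus $c$ is meromorphic on $\mathbb C$.

*Step 4: removal of singularities.* By Step 3, each profile continues along every path that starts on $\mathbb R$ and avoids a certain discrete set. By (W), each weight continues meromorphically in the same sense.

Suppose the largest disc about $0$ on which a profile $p$ is meromorphic has finite radius. Let $t_1$ be any boundary point. Choose a real $s$ in (P), with nonzero denominator, such that at $t_1$ no argument lies in its exceptional set. As a function of $t$, the right side of (P) continues off a discrete set that omits $t_1$. Following a path inside the disc towards $t_1$ extends $p$ across $t_1$. This contradicts maximality.

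So the profiles are meromorphic on $\mathbb C$, and by (W) so are the weights. Finally, at any $t_1\in\mathbb C$ we can choose $s$ in (P) to avoid all poles. Hence the profiles are entire. ∎

### B.4 Isolating One Class

Let $\mathcal M$ be the field of meromorphic functions of $x\in\mathbb C$, and let $\mathcal D=\mathcal M[\partial_x,\partial_y]$. Let $F$ denote the common value of the two sides of (4).

Let $\mathcal P_\alpha$ be the $\mathbb C[\partial]$-module generated by the $p_{\alpha j}$. Its elements have continuous Fourier transforms, so it is torsion-free, hence free. Identify $m\otimes\varphi\in\mathcal F_\alpha:=\mathcal M\otimes_{\mathbb C}\mathcal P_\alpha$ with $m(x)\varphi(y-f_\alpha(x))$. By Lemma 1, this identification is injective and the sum of the $\mathcal F_\alpha$ is direct.

On $\mathcal F_\alpha$, the operator $\delta_\alpha=\partial_x+f_\alpha'\partial_y$ differentiates only $m$, and $\partial_y$ differentiates only $\varphi$. This has three consequences.

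(i) If the principal symbol of $L\in\mathcal D$ is nonzero at $(-f_\alpha',1)$, then $L$ is injective on $\mathcal F_\alpha$. Indeed, it raises the degree in $\partial$ by exactly its order. The same holds with $\mathcal P_\alpha$ replaced by a free quotient.

(ii) Each element of $\mathcal F_\alpha$ is annihilated by a monic polynomial in $\delta_\alpha$ over $\mathcal M$. By (i), such an operator is injective on every other $\mathcal F_\gamma$.

(iii) A $\delta_\alpha$-stable $\mathcal M$-subspace of $\mathcal F_\alpha$ has the form $\mathcal M\otimes W$. To see this, differentiate an element $\sum m_j\otimes\varphi_j$ with independent $m_j$ and invert their Wronskian.

**Lemma 5.** *For each profile $p_{\alpha j}$ there is a nonzero polynomial $D$ such that $\varphi=D(\partial)p_{\alpha j}$ satisfies $\varphi(y-f_\alpha(x))\in\mathcal DF$.*

*Proof.* By (iii), $\mathcal DF\cap\mathcal F_\alpha=\mathcal M\otimes W$ for a submodule $W$. We must show that $\mathcal P_\alpha/W$ is torsion. Otherwise it has a nonzero free quotient $\bar{\mathcal P}$. The class sum $F_\alpha=\sum_ja_{\alpha j}\otimes p_{\alpha j}$ has nonzero image in $\mathcal M\otimes\bar{\mathcal P}$, because the $a_{\alpha j}$ are independent.

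By (ii), a product $L$ of monic polynomials in the $\delta_\gamma$, $\gamma\neq\alpha$, annihilates all other class sums on the left of (4). Then $LF_\alpha=LF\in\mathcal M\otimes W$. So $L$ annihilates the image of $F_\alpha$, contradicting (i). ∎

### B.5 Growth

Write $M(R,u)=\max_{|z|\le R}|u(z)|$. We use the following published facts.

**(F1)** The meromorphic functions of order at most $\rho$ form a field that is closed under differentiation and algebraically closed in $\mathcal M$. If $u\not\equiv0$ has order less than $\sigma$, then $|\log|u(z)||\le|z|^\sigma$ for all large $|z|$ outside a set of radii of finite measure. These are standard consequences of Nevanlinna's theory and Hadamard's factorization [Hayman, 1964].

**(F2)** If $w$ is meromorphic of positive order and $f$ is transcendental entire, then $w\circ f$ has infinite order [Edrei and Fuchs, 1964]. For a polynomial $f$, the order is multiplied by $\deg f$.

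**(F3)** Let $S$ be continuous on $|x|\le R$ and subharmonic inside, with $0\le S\le1$. If $S$ has a zero on every circle $|x|=r$ with $R_0\le r\le R$, then $S(0)\le1-\frac2\pi\arcsin\frac{R-R_0}{R+R_0}$. This is Beurling's projection theorem [Garnett and Marshall, 2005, §III.9].

Let $\rho$ be the largest order of a profile.

**Lemma 6.** *If $\rho<\infty$, every $f_\alpha$ and $g_\beta$ is a polynomial of degree at most $\rho$.*

*Proof.* Let $\mathbb K$ be the field in (F1), and let $\mathcal Q$ be the $\mathbb K$-span of $F$ and its derivatives. For $\psi\in C_c^\infty(\mathbb R)$ put $\langle u,\psi\rangle=\int u(x,y)\psi(y)\,dy$. The right side of (4) shows that these functionals map $\mathcal Q$ into $\mathbb K$. They are $\mathcal M$-linear and separate points of $\mathcal DF$. Hence $\mathbb K$-independent elements of $\mathcal Q$ are $\mathcal M$-independent, that is, $\mathcal DF=\mathcal M\otimes_{\mathbb K}\mathcal Q$.

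Fix $\alpha\ge1$. By (ii), a nonzero operator over $\mathcal M$ annihilates $F$, and therefore one over $\mathbb K$ does. By (i), its principal symbol vanishes at $(-f_\alpha',1)$. So $f_\alpha'$ is algebraic over $\mathbb K$ and lies in $\mathbb K$. Thus $\delta_\alpha\mathcal Q\subseteq\mathcal Q$.

Take $\varphi\neq0$ from Lemma 5. Write $\varphi(y-f_\alpha(x))=\sum_{l=1}^Lm_lu_l$, where $m_l\in\mathcal M$ and $u_l\in\mathcal Q$ are $\mathbb K$-independent families. Applying $\delta_\alpha$ gives $\sum m_l\,\delta_\alpha u_l=-\sum m_l'u_l$. Reduction modulo $U=\operatorname{span}_{\mathbb K}(u_l)$ shows that $\delta_\alpha U\subseteq U$.

Each element of $\mathcal MU$ is then annihilated by a monic polynomial in $\delta_\alpha$. By (ii) and (iii), $\mathcal MU=\mathcal M\otimes W$ for some $W\subseteq\mathcal P_\alpha$ with basis $\varphi_1,\dots,\varphi_L$. Choose $\psi_i$ such that

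$$\Delta(n)=\det\Big[\int\varphi_j(y+n)\psi_i(y)\,dy\Big]\not\equiv0.$$

This entire function has finite order. It tends to $0$ at both ends of $\mathbb R$, since derivatives can be moved onto $\psi_i$ and the profiles are integrable.

We have $\det\langle u_l,\psi_i\rangle=m(x)\Delta(-f_\alpha(x))$, where $m\neq0$ does not depend on the $\psi_i$. Translating all $\psi_i$ by a real $c$ gives

$$w(-f_\alpha(x))\in\mathbb K,\qquad w(n):=\Delta(n+c)/\Delta(n).$$

Choose $c\neq0$ that is not a difference of two zeros of $\Delta$.

If the conclusion fails for $f_\alpha$, then $w$ has order less than $1$ by (F2). The zeros of $\Delta$ are poles of $w$, with the same multiplicities. Hadamard's theorem gives $\Delta=e^h\Pi$, with $h$ a polynomial and $\Pi$ of order less than $1$. The order of $w$ forces $h(n)=\lambda n+\mu$.

If $\operatorname{Re}\lambda\neq0$, then $\Pi$ decays exponentially on a half-axis, contradicting (F1). If $\operatorname{Re}\lambda=0$, then $\Pi\to0$ at both ends of $\mathbb R$. The Phragmén–Lindelöf theorem in the two half-planes and Liouville's theorem give $\Pi=0$, again a contradiction. ∎

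**Lemma 7.** *Let $f$ be entire and not affine, let $\Delta\not\equiv0$ be entire, and let $\theta>1/2$. For every $n\in\mathbb C$ with $T=|n|$ large, there is an $x$ with*

$$|x|\le T^\theta,\qquad|f(x)-n|\le1,\qquad\log|\Delta(x)|\ge-C\big(1+\log^+M(T^\theta,\Delta)\big).$$

*Proof.* By moving the origin and decreasing $\theta$ slightly, we may assume $\Delta(0)\neq0$. Fix $1<\lambda<2\theta$ and put

$$R=T^\theta,\qquad u=\log\frac{|\Delta|}{M(R,\Delta)},\qquad A=1+\frac{2|u(0)|}{1-1/\lambda}.$$

It suffices to find a point of $E=\{|x|\le R:|f-n|\le1\}$ with $u\ge-A$. Suppose there is none. Set $S=0$ on $E$, and elsewhere in the disc set

$$S=\max\Big(0,\ 1+\frac uA-\frac{\log|f-n|}{\lambda\log T}\Big).$$

Then $S$ vanishes near $E$, is continuous and subharmonic, and takes values in $[0,1]$. It also vanishes where $|f-n|\ge T^\lambda$. Cauchy's estimate gives $M(r,f)\ge cr^2$ for $r\ge1$. So $S$ has a zero on each circle of radius between $CT^{\lambda/2}$ and $R$, and (F3) gives $S(0)\to0$. But the choice of $A$ gives $S(0)\ge(1-1/\lambda)/2-o(1)$, a contradiction. ∎

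**Completion of the proof.** Let $\Lambda(T)=1+\max\log^+M(T,p)$, where $p$ ranges over all profiles. Fix $\theta\in(1/2,1)$ and take $\varphi$ from Lemma 5. The right side of (4) gives

$$\varphi(y-f_\alpha(x))=\sum_lm_l(x)v_l(x,y),\qquad v_l=\tilde b_l(y)\,\tilde r_l\big(x-g_{\beta_l}(y)\big).$$

Here $\tilde r_l$ is a derivative of a profile, and $\tilde b_l$ is a differential polynomial in the weights and the $g_\beta$. We may take the $v_l$ independent over $\mathcal M$. Choose $y_i\in[-1,1]$ such that the entire function $\Delta(x)=\det[v_l(x,y_i)]$ is nonzero. Cramer's rule gives

$$\Delta(x)\,\varphi(y-f_\alpha(x))=\sum_i\Delta_i(x,y)\,\varphi(y_i-f_\alpha(x)),\tag{7}$$

where $\Delta_i$ is $\Delta$ with $y_i$ replaced by $y$.

Let $4\le Y\le T$ be such that all $f_\alpha$ and $g_\beta$ are bounded by $T^\theta$ on the disc of radius $Y$. Let $b(Y)$ bound $\log^+|\tilde b_l|$ on its boundary, for the finitely many $\tilde b_l$ arising from all profiles in both directions. For $|x|\le T^\theta$ and $|y|=Y$, Cauchy's estimates bound $\log|\Delta|$ and $\log|\Delta_i|$ by $CZ$, where $Z=\Lambda(3T^\theta)+b(Y)$.

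For $T_0\le|n|\le T$, apply Lemma 7 to $-f_\alpha$ and insert the resulting $x$ in (7). By the maximum principle, the maximum of $|\varphi|$ within distance $Y-1$ of $n$ is at most $e^{CZ}$ times its maximum within distance $2$. Hence

$$M(t+Y-1,\varphi)\le e^{CZ}M(t+2,\varphi),\qquad T_0\le t\le T.$$

Iterate this inequality $O(T/Y)$ times. Solving $D(\partial)p=\varphi$ gives $M(T,p)\le e^{CT}(1+M(T,\varphi))$. Doing this for every profile yields

$$\Lambda(T)\le CT+C\,\frac TY\big(\Lambda(3T^\theta)+b(Y)\big),\tag{8}$$

with $C$ independent of $Y$ and of large $T$.

First fix $Y$ with no poles on its circle. Then $\Lambda(T)\le CT\Lambda(3T^\theta)$. Induction over dyadic ranges gives $\Lambda(T)=O(T^\sigma)$ whenever $1+\theta\sigma<\sigma$. Letting $\theta\downarrow1/2$ shows that $\rho\le2$. By Lemma 6, $\rho=2$ and all $f_\alpha,g_\beta$ with $\alpha,\beta\ge1$ are quadratic.

Formula (W) now shows that the weights, and hence the $\tilde b_l$, have finite order. By (F1), there is an $\varepsilon\in(0,1/4)$, independent of $\theta$, such that for all large $T$ some $Y\in[T^\varepsilon,2T^\varepsilon]$ has $b(Y)\le T^{1/2}$. This $Y$ is allowed in (8), which gives

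$$2=\rho\le\max(1,\ 1-\varepsilon+2\theta).$$

This is false for $\theta$ close to $1/2$, and Theorem 1 follows. ∎

## C Proofs of Theorems 2–4

**Proof of Theorem 2.** If $l$ is a common leaf, (1) has the form (3). For the converse we use induction on $d$, the case $d=1$ being trivial. Discard the $a_k$ that vanish. Let $z$ be a leaf of the union graph. We may assume $z\ne l$. Then

$$\sum_ka_k(x_{-l})\,r_k\big(x_l-g_k(x_{-l})\big)=\sum_hb_h(x_{-z})\,p_z^h\big(x_z-f_z^h(x)\big),$$

where $b_h\ge0$ has integral $w_h$.

Fix all coordinates except $x_z$ and $x_l$. For almost every choice, the slices of $a_k$ and $b_h$ are integrable. Moreover, the slice of $g_k$ is non-affine if $g_k$ depends on $x_z$, and constant otherwise. The same holds for $f_z^h$ and $x_l$.

Absorb constants into the densities and group equal functions. Theorem 1 shows that every group with a nonconstant function vanishes. Its terms are nonnegative, so each term vanishes. Since $a_k$ and $b_h$ have positive integrals, no $g_k$ depends on $x_z$, and no $f_z^h$ depends on $x_l$.

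Integrating out $x_z$ therefore leaves a pooled model on $V\setminus\{z\}$ with a representation (3). By induction, $l$ has no child in this set. We have just shown that $z$ is not a child of $l$ either. ∎

**Proof of Theorem 3.** By Theorem 2, the two models have the same common leaves. Integrate one out and repeat. This gives an order, say $1,\dots,d$, compatible with every graph in both models.

It remains to prove the following claim. If $\sum_fQ_f(x-f(x))=0$, where the distinct tuples $f$ respect this order and each $Q_f$ has finite rank, then all $Q_f=0$. For $d=1$ there is only one tuple.

For $d>1$, group the tuples by their last function $g=f_d$. Within each group choose a basis $(\varphi_{gj})_j$ for the span of the last factors, and write $Q_f=\sum_jQ_{fj}\otimes\varphi_{gj}$. Distinct $g$ vanish at $0$, so their differences are nonconstant. Lemma 1 gives, for every $g$ and $j$,

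$$\sum_{f:\,f_d=g}Q_{fj}\big(x_{<d}-f_{<d}(x)\big)=0.$$

The truncated tuples in this sum are distinct, so induction proves the claim. Apply it to the difference of the two models. ∎

**Proof of Theorem 4.** Suppose $i$ is not shifted in some pooled model with density $q$. Then $f_i$ is common to all regimes, and $N_i$ is independent of the environment and the other noises jointly. So $i$ is stable. Thus every set of shifted variables contains $I^*(q)$.

Conversely, the residuals of the stable variables are mutually independent, and jointly independent of $\Gamma$ and the remaining residuals. For each stable $i$, replace every $p_i^h$ by the density of $R_i$. This preserves the law of $(\Gamma,R)$, and hence $q$. The set of shifted variables is now exactly $I^*(q)$.

To add a variable $i$ to this set, put $\chi=(\tanh-\mathbb E\tanh R_i)/2$. Split each environment into two halves with noise densities $p_i(1+\chi)$ and $p_i(1-\chi)$. This preserves $q$, makes $i$ shifted, and leaves the status of the other variables unchanged. Repeating the construction proves part 1.

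If the $f^h$ are distinct, then $\Gamma$ determines the environment, so stable variables are not shifted. Any other model with density $q$ has the same $H$ regimes. If it has at most $H$ environments, it has exactly one per regime. Each $q_f$ then determines the weight and the noise densities of that environment. ∎
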